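\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\def\mc{\mathcal}
\def\mbf{\mathbf}

\title{A Square-Root Speed Limit for Steering\\ Hegselmann-Krause Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study how fast one external agent can drive $n$ Hegselmann-Krause (HK) agents past a distant target. The known greedy scheme takes order $n$ steps per unit of distance, which is optimal for a unanimous society. We show that the general speed limit is instead order $\sqrt n$ steps per unit. In each fixed dimension, no strategy does better from any initial opinions as the target recedes. For large $n$, the limit is attained on the line from an open set of initial opinions. In two or more dimensions it is attained from every dispersed society, meaning one in which no two agents are neighbors. On the line it is also attained from every dispersed society if seven helpers assist during a finite set-up period. The strategy sends a wave of appearing and disappearing interactions through the society, which then propels itself. Such changes are necessary on the line: a strategy under which the neighborhoods eventually stop changing needs $\Omega(n^{2/3})$ steps per unit.
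\end{abstract}

\section{Introduction}

Many models of flocks, robot teams and social networks rest on one local rule: each agent moves toward the agents it can see. In the Hegselmann-Krause (HK) model of opinion formation~\cite{HK}, every agent repeatedly adopts the average of all opinions within a fixed distance of its own. A basic control question is how much can be achieved by an outsider who has the weight of one ordinary agent but may announce any opinion.

Chatterjee, Sarwate and Vishwanath~\cite{CSV} asked how quickly such an external agent can bring all $n$ opinions beyond a target. They gave a greedy scheme that tows one group at a time and takes $O(n)$ steps per unit of distance. They also showed that a unanimous society requires $\Omega(n)$ steps. They closed by asking how an external force might put the internal dynamics of a system to work for it.

At first sight there is little room for this. In fixed dimension, an external agent adds only $O(1)$ to the sum of the opinions in one step. If the interactions among the other agents conserved that sum, order $n$ steps per unit would be needed from every start. However, these interactions conserve the sum weighted by the numbers of neighbors, and only while the neighborhoods stay the same. An agent that advances while it has few neighbors and retreats while it has more makes net progress.

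In this paper we determine how much this effect is worth over long distances: it is worth a factor of order $\sqrt n$. First, in fixed dimension, a society with clusters of sizes $n_1,\dots,n_J$ requires order at least $(\sum_j n_j^2)^{1/2}\ge\sqrt n$ steps per unit under every strategy (Theorem~\ref{thm:lower}). Second, for large $n$, one external agent can attain $O(\sqrt n)$ steps per unit (Theorem~\ref{thm:upper}). On the line it does so from an open set of initial opinions. In dimension at least two it does so from every dispersed society. For dispersed societies on the line we need seven temporary helpers. The greedy scheme moves a dispersed society one agent at a time, at about $2n$ steps per unit.

The strategy resembles the crawling of an earthworm. The society is arranged as a long chain containing many pairs of agents that can stably be either neighbors or non-neighbors. The external agent flips each such pair once in order $n$ steps, in a pattern of wavelength of order $\sqrt n$. We also show that on the line no strategy with eventually constant neighborhoods comes close (Proposition~\ref{prop:fixed}).

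\subsection{Related Work}

Strategic agents in the HK model have been studied with several objectives. Hegselmann et al.~\cite{campaign} maximize the number of opinions in a given interval at a given time. Kurz~\cite{Kurz} bounds the time that strategic agents need to make the system converge. Bautista~\cite{Bautista} studies when a manipulative group moving along a prescribed trajectory keeps its hold on the other agents. Paolucci and Pignotti~\cite{PP} prove controllability by a leader in continuous-time models with delay. For the time to pass a target, we know of no dependence on $n$ better than the linear one in~\cite{CSV}.

Our lower bound uses the energy of Roozbehani, Megretski and Frazzoli~\cite{RMF}, which underlies the convergence bounds in~\cite{BBCN,Martinsson}. We add an estimate of the rate at which an external agent can supply this energy.

The closest constructions concern slow convergence without control. Wedin and Hegarty~\cite{WH} keep a chain taut with heavy end clusters, as we do. Ye and Goel~\cite{YG} obtain cubic convergence time from a chain containing triples of masses $1,2q,1$ whose outer agents become neighbors. They analyze it through the tension across each cut and a maximum principle for tensions. Our switches are such triples, and we use both of these tools. In~\cite{YG} each triple closes once and the center of the chain stays fixed. Here the triples are opened and closed indefinitely, and the aim is net transport. The idea of moving by a non-reciprocal cycle of shapes is classical in viscous locomotion~\cite{Purcell}. It is also known that time-dependent conductances can give a random walk a drift~\cite{ABGK}.

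\section{Limits on external influence}

\paragraph*{Notation.} There are $n$ agents, with opinions $x_i(t)\in\mathbb R^d$ at integer times $t\ge0$. We scale the confidence radius to $1$, and say that two agents \emph{see} each other, or are neighbors, if their Euclidean distance is at most $1$. Every agent sees itself. We write $\Delta_i(t)=x_i(t+1)-x_i(t)$, and $\mbf e$ is the first coordinate vector.

At each time, each external agent is placed at an arbitrary point, possibly out of everyone's sight. Every ordinary agent then moves to the average of all the opinions that it sees, external ones included. Agents with equal opinions stay together; they form a \emph{cluster}, whose size is its \emph{mass}. A profile of opinions is \emph{dispersed} if no two distinct agents see each other. As in~\cite{CSV}, the cost of a strategy for the target $\theta$ is
\[
T(\theta)=\min\{T:\ x_i(t)\cdot\mbf e\ge\theta\ \text{ for all } i \text{ and all } t\ge T\}.
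\]

Write $i\sim j$ if the ordinary agents $i,j$ see each other, and let $d_i=|\{j:j\sim i\}|$. The update rule is
\begin{equation}\label{eq:update}
d_i\Delta_i=\sum_{j\sim i}(x_j-x_i)+f_i,\qquad f_i=\sum_u(u-x_i-\Delta_i),
\end{equation}
where $u$ runs over the external opinions seen by $i$.

\subsection{A speed limit for every strategy}

\begin{theorem}\label{thm:lower}
For each $d$ there is $c_d>0$ with the following property. Suppose that the initial clusters have masses $n_1,\dots,n_J$, and let $\theta\ge\theta_0=\max_i x_i(0)\cdot\mbf e$. Then every strategy with $\nu\ge1$ external agents has
\[
T(\theta)\ \ge\ \frac{c_d}{\nu}\Big(\sum_{j}n_j^2\Big)^{1/2}(\theta-\theta_0)-n^2\ \ge\ \frac{c_d}{\nu}\sqrt n\,(\theta-\theta_0)-n^2 .
\]
\end{theorem}

\begin{proof}
Sums over $i\sim j$ run over ordered pairs, including $i=j$. Expanding the squares and using \eqref{eq:update} gives
\begin{align}
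\sum_{i\sim j}\big(|x_i+\Delta_i-x_j-\Delta_j|^2-|x_i-x_j|^2\big)
&=\sum_{i\sim j}|\Delta_i-\Delta_j|^2-4\sum_i d_i|\Delta_i|^2+4\sum_i\Delta_i\cdot f_i\nonumber\\
&=-\sum_{i\sim j}|\Delta_i+\Delta_j|^2+4\sum_i\Delta_i\cdot f_i.\label{eq:energy}
\end{align}
This is an upper bound for the one-step change of the energy $\mc E=\sum_{i,j}\min(1,|x_i-x_j|^2)$, which lies in $[0,n^2]$.

Partition $\mathbb R^d$ into cubes of diameter $1$. A ball of radius $1$ meets at most $\kappa=\kappa(d)$ of them. Let $n_Q$ be the number of agents in the cube $Q$, and put $R=\sum_Q n_Q\sum_{i\in Q}|\Delta_i|^2$. Agents in one cube see each other, and
\[
\sum_{i,j\in Q}|\Delta_i+\Delta_j|^2=2n_Q\sum_{i\in Q}|\Delta_i|^2+2\Big|\sum_{i\in Q}\Delta_i\Big|^2 .
\]
So the first term of \eqref{eq:energy} is at most $-2R$. An external agent seen by $i$ contributes at most $|\Delta_i|$ to $\Delta_i\cdot f_i$. By the Cauchy-Schwarz inequality, the sum of $|\Delta_i|$ over $\kappa$ cubes is at most $\sqrt{\kappa R}$. Hence
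\[
\mc E(t+1)-\mc E(t)\le-2R(t)+4\nu\sqrt{\kappa R(t)}\le-R(t)+4\kappa\nu^2 .
\]

Let $\mu_i$ be the mass of the initial cluster of $i$. The cube containing $i$ always holds at least $\mu_i$ agents. If $T=T(\theta)$ is finite, then
\[
(\theta-\theta_0)^2\sum_j n_j^2\le\sum_i\mu_i|x_i(T)-x_i(0)|^2\le T\sum_{t<T}R(t)\le T(n^2+4\kappa\nu^2T)\le4\kappa\nu^2(T+n^2)^2 .
\]
This proves the theorem with $c_d=1/(2\sqrt\kappa)$.
\end{proof}

\subsection{Strategies that keep the neighborhoods fixed}

On the line the update preserves the order of the opinions, so we number the agents from left to right. The next result shows that towing a fixed structure cannot reach the bound above.

\begin{proposition}\label{prop:fixed}
Let $d=1$. Consider a strategy for one external agent under which the relation $\sim$ is eventually constant. Then $\liminf_{\theta\to\infty}T(\theta)/\theta\ge(n/32)^{2/3}$.
\end{proposition}

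\begin{proof}
We may assume that $\sim$ is constant from time $0$. Let $v>0$ be such that, for arbitrarily large $T$, every agent has advanced by at least $vT$ at time $T$. Then $v\le1$, and we must show that $v^{3/2}\le32/n$.

Divide the agents into consecutive blocks $\mc B$, from left to right, and put $D_{\mc B}=\sum_{i\in\mc B}d_i$. A block ends at the first agent $l$ for which $vD_{\mc B}\ge d_l^2$, or else at $l=n$. Each earlier member raises the square root of the partial sum by at least $\sqrt v/2$. Thus $|\mc B|\le3\sqrt{D_{\mc B}/v}$.

Sum \eqref{eq:update} over a block. Pairs inside the block cancel, and pairs joining it to earlier agents contribute at most $0$. At most $d_l^2/4\le vD_{\mc B}/4$ pairs join it to later agents, since both members of such a pair see $l$. For the last block there are no such pairs. Also $|f_i|\le2$. So if $s_{\mc B}$ is the time average of the number of members that see the external agent, then $2s_{\mc B}\ge\frac34vD_{\mc B}$. Therefore
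\[
\sum_{\mc B}\frac{s_{\mc B}}{\sqrt{D_{\mc B}}}\ge\frac38\,v\sum_{\mc B}\sqrt{D_{\mc B}}\ge\frac{v^{3/2}n}{8}.
\]

At any time, the agents that see the external agent form at most two intervals $\mc Q$ of mutual neighbors. The rightmost block meeting $\mc Q$ has $D_{\mc B}\ge|\mc B\cap\mc Q|^2$. Every other block meeting $\mc Q$ ends in $\mc Q$, and so has $D_{\mc B}\ge|\mc Q|^2$. Hence $\sum_{\mc B}|\mc B\cap\mc Q|/\sqrt{D_{\mc B}}\le2$. The left side of the display is thus at most $4$.
\end{proof}

\section{Attaining the speed limit}

We now state the main result.

\begin{theorem}\label{thm:upper}
There are absolute constants $C$ and $n_0$ such that the following holds for $n\ge n_0$. In each of the three cases below there is a strategy with
\[
T(\theta)\le C\sqrt n\,\theta+t_0\qquad\text{for all }\theta\ge0,
\]
where $t_0$ is finite and depends on the initial profile but not on $\theta$.
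\begin{enumerate}
\item[(a)] $d=1$, there is one external agent, and the initial profile lies in a certain nonempty open subset of $\mathbb R^n$.
\item[(b)] $d\ge2$, there is one external agent, and the initial profile is any dispersed profile.
\item[(c)] $d=1$, the initial profile is any dispersed profile, and the external agent has seven external helpers, who leave at a finite time independent of $\theta$.
\end{enumerate}
\end{theorem}

Together with Theorem~\ref{thm:lower}, this shows that in these cases the optimal long-run time per unit of distance is $\Theta(\sqrt n)$ for fixed $d$.

To prove the theorem we need several lemmas. We first construct a moving solution on an infinite chain. We then show that one external agent can make a finite chain follow it. Finally we build the finite chain from a dispersed profile.

Throughout, $r$ is a large integer and
\[
m=r^3,\qquad a=m+r,\qquad b=2m,\qquad F=m+\tfrac12 .
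\]
The symbols $O(\cdot)$ and $o(\cdot)$ now refer to $r\to\infty$, and are uniform in $n$, position and time. Constants in $O_r(\cdot)$ may depend on $r$ and on nothing else. The value of $r$ is a sufficiently large absolute constant.

\subsection{A chain with switches}

The infinite chain lies on the line. Its \emph{nodes} are clusters indexed by $i\in\mathbb Z$, with positions $x_i$ and masses $\mu_i$. Odd nodes are \emph{couplers}, of mass $1$. Even nodes are \emph{anchors}. The anchors $1000k$ are \emph{hubs}, of mass $b$, and all other anchors have mass $a$. \emph{Cell} $k$ consists of the nodes $1000k-500,\dots,1000k+499$.

We prescribe the neighborhoods for now, and check later that they are the true ones. Each node sees itself and the two adjacent nodes. The two couplers next to the hub of cell $k$ form a \emph{switch}. They see each other if the switch is \emph{closed} ($\sigma_k=1$), and not if it is \emph{open} ($\sigma_k=0$). Given a pattern $\sigma$, the update $\mbf x\mapsto P_\sigma\mbf x$ moves every node to the mass-weighted average of the nodes that it sees.

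Let $g_i=x_{i+1}-x_i$. Put $c_i=b+2$ for the two gaps inside a closed switch, and $c_i=\mu_i\mu_{i+1}$ for all other gaps. We call $c_ig_i$ the \emph{tension} and put
\[
\phi_i=c_ig_i-F .
\]
Let $w_i$ be $\mu_i$ times the total mass seen by node $i$. Let $\Phi_i$ be the sum of $\mu_j\mu_l(x_l-x_j)$ over neighbors $j\le i<l$. The update satisfies
\begin{equation}\label{eq:flux}
w_i\Delta_i=\Phi_i-\Phi_{i-1}.
\end{equation}
Outside closed switches, $\Phi_i=c_ig_i$. For the two gaps $g,g'$ of a closed switch, the values of $\Phi$ are $(b+1)g+g'$ and $g+(b+1)g'$. These differ from the tensions by $\pm(g'-g)$, and $g'-g$ is $b+2$ times the step of the hub. Consequently a chain with constant tension is at rest. Moreover, for every real sequence $\mbf x$ and all $i\le i'$,
\begin{equation}\label{eq:osc}
|c_ig_i-c_{i'}g_{i'}|=O_r\Big(\sum_{l=i}^{i'+1}|\Delta_l|\Big).
\end{equation}

\begin{lemma}\label{lem:relax}
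Let the chain evolve under a fixed pattern $\sigma$.
\begin{enumerate}
\item[(i)] $\phi_i(t+1)$ is a convex combination of the values $\phi_l(t)$ with $|l-i|\le2$.
\item[(ii)] For each $\eta>0$ there is an integer $\Lambda=\Lambda(r,\eta)\ge1$ with the following property. If $|\phi_l(0)|\le1$ for all $l$, and $L\ge3$ and $t\ge\Lambda L^2$, then $|\phi_i(t)-\phi_{i'}(t)|\le\eta$ whenever $|i-i'|\le L$. Moreover $\Delta_i(t)=O_r(\eta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The neighborhoods are intervals of radius at most $2$ whose endpoints are non-decreasing in $i$. So $P_\sigma$ maps non-decreasing sequences to non-decreasing sequences. It therefore acts on the tensions by a nonnegative matrix $K$ of range $2$. Constant tensions are fixed, so $K$ is stochastic.

(ii) Put $R=\Lambda^{1/4}\sqrt t$. Write $\phi(0)=\phi'(0)+\phi''(0)$, where $\phi'(0)$ is the part within distance $R$ of $i$. Let both parts evolve by $K$.

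Choose a sequence $\mbf z$ whose tensions are $\phi'(0)$, and let it evolve by $P_\sigma$, with steps $\Delta'$. The sum of $\mu_j\mu_l(z_j-z_l)^2$ over neighbors starts at $O_r(R)$. By the identity \eqref{eq:energy} with $f=0$, it falls by at least $\sum_l(\Delta'_l)^2$ in each step. Also $\Delta'(s+1)=P_\sigma\Delta'(s)$, and $w$ is an invariant measure for $P_\sigma$. So $\sum_lw_l(\Delta'_l)^2$ is non-increasing in time, by Jensen's inequality. It follows that $\sum_l\Delta'_l(t)^2=O_r(R/t)$. Now \eqref{eq:osc} gives
\[
|\phi'_i(t)-\phi'_{i'}(t)|=O_r\big(\sqrt{LR/t}\big)=O_r(\Lambda^{-1/8}).
\]

For the other part, choose gaps such that $\Phi_l-\Phi_{l-1}=w_l$ for all $l$. This is possible because the map from gaps to $\Phi$ is invertible. Every node then steps by $1$, so the corresponding tensions $Y$ satisfy $KY=Y$. Since $Y_l=\Phi_l+O_r(1)$, the sequence $Y$ has increments $O_r(1)$ and satisfies $|Y_l-Y_j|\ge|l-j|-O_r(1)$. Along the Markov chain with kernel $K$, the value of $Y$ is a martingale whose variance at time $t$ is $O_r(t)$. By Chebyshev's inequality, the probability that the chain is displaced by $R/2$ or more is $O_r(t/R^2)$. For large $\Lambda$ we have $R\ge2L$, so $\phi''_i(t)$ and $\phi''_{i'}(t)$ are $O_r(\Lambda^{-1/2})$.

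Taking $\Lambda$ large proves the first claim. The second follows because $\Delta_i$ is a linear function of $\phi_{i-2},\dots,\phi_{i+1}$ that vanishes on constants.
\end{proof}

We call a state \emph{faithful} if all prescribed neighbors are at distance at most $1-\frac1{100m}$, and all other pairs are at distance at least $1+\frac1{100m}$. If $\phi=O(1)$, the gaps next to an anchor of mass $a$ are $1-(1+o(1))r/m$, and those next to a hub are $\frac12+O(1/m)$. In that case only the switches need checking. A switch in state $\sigma$ whose gaps have values $\phi,\phi'$ has span
\begin{equation}\label{eq:span}
1+\frac{1-2\sigma+\phi+\phi'}{b+2\sigma}.
\end{equation}
So both states of a switch are faithful when $|\phi|,|\phi'|\le0.35$.

We next describe how the external agent changes the state. Let $A,p,B,q,C$ be consecutive nodes, where $B$ is a hub. A \emph{flip} starting at time $t_1$ lasts $24$ steps. Put $s=\frac25$ if the switch is open at time $t_1$, and $s=-\frac25$ if it is closed. The external agent is placed at
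\[
x_A(t)+s\quad\text{for }t-t_1\in\{0,3,6,9\},\qquad x_A(t)-s\quad\text{for }t-t_1\in\{12,15,18,21\}.
\]
We prescribe that it is seen only by $A$ and by the coupler adjacent to $A$ on the same side. We also prescribe that the switch has its new state from time $t_1+11$ on. Tensions are always computed with the current pattern.

\begin{lemma}\label{lem:flip}
Suppose that $|\phi|\le0.01$ throughout the cell at time $t_1$. Then the following hold within $100$ nodes of the hub for $t_1\le t\le t_1+24$. The state, including the external agent, is faithful, and $\phi=O(1)$. More than $60$ nodes from the hub, $|\phi|\le0.01$. At time $t_1+24$, we have $|\phi|\le0.35$.
\end{lemma}

\begin{proof}
Influence travels at most two nodes per step. So only the data in this cell matter, and Lemma~\ref{lem:relax}(i) gives the bound beyond $60$ nodes. Each placement changes the tensions by $O(1)$, and so does the change of state. Hence $\phi=O(1)$ throughout. This implies that the external agent is seen as prescribed, with margin $\frac1{10}-o(1)$.

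It also implies that each anchor moves by $O(m^{-2})$ per step, except that a placement at $x_A\pm\frac25$ adds $\pm\frac2{5a}$ to the step of $A$. Let $J(t)$ be the number of placements to the right of $A$ before time $t$, minus the number to the left. Let $\chi(t)$ indicate a placement to the right at time $t$. Let $\sigma(t)$ be the state of the switch, with initial value $\sigma^-$ and final value $\sigma^+$. The updates of $p$ and $q$ give
\begin{align}
(a+b)x_p(t+1)&=ax_A(t)+bx_B(t)+\sigma(t)-\tfrac35\chi(t)+o(1),\label{eq:p}\\
(a+b)x_q(t+1)&=ax_C(t)+bx_B(t)-\sigma(t)+o(1).\nonumber
\end{align}
Adding four gaps at time $t_1$ gives $a(x_C-x_A)=a+b+\frac32-\sigma^-$, with error at most $0.03+o(1)$. So $Z=(a+b)(x_q-x_p-1)$ satisfies
\[
Z(t+1)=\tfrac32-\sigma^--\tfrac25J(t)-2\sigma(t)+\tfrac35\chi(t),
\]
with the same error. Apart from this error, the values of $Z(t)$ are as follows.
\begin{center}
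\begin{tabular}{c|ccc}
 & $1\le t-t_1\le10$ & $t-t_1=11$ & $12\le t-t_1\le24$\\ \hline
closing & $\ge0.3$ & $-0.1$ & $\le-0.5$\\
opening & $\le-0.3$ & $0.1$ & $\ge0.5$
\end{tabular}
\end{center}
Since $a+b=(3+o(1))m$, the switch is faithful at these times. At time $t_1$ it is faithful by \eqref{eq:span}.

From time $t_1+22$ on we have $J=0$, so every anchor is within $o(1/m)$ of where it started. At time $t_1+24$, a coupler between two anchors of mass $a$ is within $o(1/m)$ of their midpoint. Its two gaps therefore have $|\phi|\le0.01+o(1)$. For $p$, equation \eqref{eq:p} gives
\[
a(x_p-x_A)=\frac{ab}{a+b}\Big(\frac Fa+\frac F{b+2\sigma^-}\Big)+\frac{\sigma^+}3=F+\frac{\sigma^+-\sigma^-}3,
\]
with error at most $0.01+o(1)$. It also gives $(b+2\sigma^+)(x_B-x_p)=a(x_p-x_A)+o(1)$. The same holds for $q$. Thus $|\phi|\le\frac13+0.01+o(1)\le0.35$.
\end{proof}

\subsection{A traveling wave}

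Let $\eta>0$ be small in terms of $r$, and take $\Lambda$ from Lemma~\ref{lem:relax}. For a positive integer $\lambda$, put
\[
L=3000\lambda,\qquad S=72\lambda,\qquad\Pi=24\Lambda L^2,\qquad t_{j,k}=j\Pi+24k .
\]
In the pattern $\sigma^0$ all switches are open. For $j\ge1$, the pattern $\sigma^j$ closes switch $k$ exactly when $\lfloor k/\lambda\rfloor\equiv-j\pmod3$. Thus one block of $\lambda$ cells in three is closed, and the closed blocks move to the left as $j$ grows.

At tension $F$, closing a switch shortens it by
\[
\delta=\frac{2F}b-\frac{2F}{b+2}=\frac{1+o(1)}m .
\]
So at tension $F$, any $L$ consecutive gaps have the same total length $D$ in all the patterns $\sigma^j$ with $j\ge1$. They have this length in the pattern $\sigma^0$ at the tension
\[
F_0=F-\frac{\delta}{3(998/a+2/b)}=F-\frac1{2997}+o(1).
\]

The \emph{wave} starts at rest, with pattern $\sigma^0$ and tension $F_0$. For each $j\ge1$, \emph{sweep} $j$ starts a flip in cell $k$ at time $t_{j,k}$, for every $k\in\mathbb Z$ with $\sigma^j_k\ne\sigma^{j-1}_k$. Here negative times are allowed. A sweep advances by $1000$ nodes in $24$ steps, while influence advances by at most $48$. So each $x_i(t)$ depends on only finitely many flips, and the wave is well defined. It has the symmetry
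\begin{equation}\label{eq:sym}
x_{i+L}(t+S)=x_i(t)+D .
\end{equation}

\begin{proposition}\label{prop:wave}
For suitable absolute constants $r$ and $\eta$, there is $c>0$ such that the following holds for all large $\lambda$. The wave is always faithful and has $\phi=O(1)$. For each node $i$, the quantity $x_i(t)-ct/\lambda$ is bounded below for $t\ge0$.
\end{proposition}

\begin{proof}
Let $\mbf x^{(j)}$ be the solution that uses only the first $j$ sweeps. It also satisfies \eqref{eq:sym}. Because sweeps outrun influence, it agrees with the wave and with $\mbf x^{(j+1)}$ on cell $k$, and to the right of that cell, up to time $t_{j+1,k}$. The \emph{box} of a flip starting at $t_1$ consists of the gaps within $60$ nodes of its hub, at the times $t_1<t<t_1+24$.

\emph{Step 1: the tensions.} We show by induction on $j$ that $\mbf x^{(j)}$ has the following two properties.
\begin{enumerate}
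\item[(A)] Every flip satisfies the hypothesis of Lemma~\ref{lem:flip}, and $|\phi|\le0.35$ outside the boxes.
\item[(B)] If $j\ge1$, then $|\phi_i(t)|+|\Delta_i(t)|=O_r(\eta)$ for $i$ in cell $k$ and $t\ge t_{j,k}+\Pi/2$.
\end{enumerate}
The case $j=0$ is clear. Let $j\ge1$. The flips of sweep $j$ satisfy the hypothesis by (B) for $j-1$, since $\eta$ is small, or by the value of $F_0$ if $j=1$.

Consider a gap of cell $k$ at a time when it is outside the boxes. If $t\le t_{j,k}$, the bound in (A) is inherited from $\mbf x^{(j-1)}$. If the gap and time lie in the range of Lemma~\ref{lem:flip} for a flip of sweep $j$, that lemma gives the bound. Otherwise Lemma~\ref{lem:relax}(i) expresses $\phi_i(t)$ as an average of values at time $t-1$, all outside the boxes. Going back in time reaches one of the first two cases after finitely many steps. This proves (A).

Now let $i$ be in cell $k$ and $t\ge t_{j,k}+\Pi/4$. Trace the gaps within $L$ nodes of $i$ back for $\Lambda L^2=\Pi/24$ steps. This involves only times from $t_{j,k}+5\Pi/24$ on, and only cells up to $k+3\lambda+2+\Pi/12000$. All flips in those cells have ended by time $t_{j,k}+S+72+\Pi/500$, which is earlier. So Lemma~\ref{lem:relax}(ii) applies with the pattern $\sigma^j$. It shows that $\phi_l(t)$ is within $\eta$ of $\phi_i(t)$ for $|l-i|\le L$, and that $\Delta_i(t)=O_r(\eta)$. For $t\ge t_{j,k}+\Pi/2$, the symmetry \eqref{eq:sym} then gives
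\[
\sum_{l=i}^{i+L-1}\frac{\phi_l(t)}{c_l}=x_{i+L}(t)-x_i(t)-D=x_i(t-S)-x_i(t)=O_r(\eta L).
\]
Hence $\phi_i(t)=O_r(\eta)$. This proves (B), with a constant independent of $j$. Faithfulness and the bound $\phi=O(1)$ follow from (A), Lemma~\ref{lem:flip} and \eqref{eq:span}.

\emph{Step 2: a conservation law.} Let $\mc I$ be the set of nodes in the cells $0,\dots,3\lambda-1$. For $i$ in cell $k$, put $X^j_i=x_i(t_{j+1,k})$. Let $w^j$ be the weights for the pattern $\sigma^j$. We claim that
\begin{equation}\label{eq:cons}
\sum_{i\in\mc I}w^j_i\,(X^j_i-X^{j-1}_i)=O_r(\lambda).
\end{equation}
Fix $k$, and let $t_{j,k}\le t<t_{j+1,k}$. By \eqref{eq:flux}, the sum of $w^j_i\Delta_i(t)$ over cell $k$ is the value of $\phi$ at its right boundary minus the value at its left boundary. The only exceptions are the $24$ steps of a flip, which add $O_r(1)$. Now sum over $t$ and $k$. The time intervals of adjacent cells are shifted by $24$, so their common boundary terms cancel up to $O(1)$. By \eqref{eq:sym}, the two outermost terms cancel in the same way. This proves \eqref{eq:cons}.

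\emph{Step 3: the displacement.} Let $j\ge2$. By (B), on $\mc I$ the profile $X^j$ is within $O_r(\eta\lambda)$ of $\mbf x^{(j)}(t_{j+1,0})$. Again by (B), the latter is within $O_r(\eta\lambda)$ of a chain with pattern $\sigma^j$ and tension $F$. The same holds for $j-1$. So there is a number $\beta$ such that, for $i\in\mc I$ in cell $k$,
\[
X^j_i-X^{j-1}_i=\beta+\psi(k)+O_r(\eta\lambda+1).
\]
Here $\psi$ has period $3\lambda$. It falls linearly from $0$ to $-\delta\lambda$ across the block just closed. It rises linearly back to $0$ across the next block to the right, which has just been opened. It vanishes on the third block.

An open cell has some total weight $W$, depending only on $r$, and a closed cell has total weight $W+2$. Dividing \eqref{eq:cons} by $\lambda$ gives
\[
(W+2)\Big(\beta-\frac{\delta\lambda}2\Big)+W\Big(\beta-\frac{\delta\lambda}2\Big)+W\beta=O_r(\eta\lambda+1).
\]
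Up to $O_r(\eta\lambda+1)$, the unweighted mean of $X^j-X^{j-1}$ over $\mc I$ is therefore
\[
\beta-\frac{\delta\lambda}3=\delta\lambda\Big(\frac{W+1}{3W+2}-\frac13\Big)=\frac{\delta\lambda}{9W+6}.
\]
For small $\eta$ and large $\lambda$, the error is at most half of this value. So the mean advances by a fixed multiple of $\lambda$ every $\Pi=24\Lambda(3000\lambda)^2$ steps. All gaps and all steps are at most $1$, so the claim for each node follows.
\end{proof}

\subsection{Driving a finite chain}

The \emph{finite chain} consists of the nodes $-499,\dots,1000N-501$, with an \emph{end cluster} added on each side. The two extreme nodes of this range are couplers. One cell has mass less than $r^4$. So for every large $n$ we can choose $N\ge1$, and end masses in $[r^4,2r^4]$, such that the total mass is exactly $n$. From now on the end clusters also count as anchors.

Let $\mbf y(f)$ be the following profile on the first coordinate axis. The nodes have tension $f$ with all switches open, and node $-499$ is at its initial position in the wave. An end cluster of mass $h$ lies at distance $F/h$ outside its coupler.

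An end cluster is pulled only inward, so it needs attention. We state the lemma for the left end; the right end is symmetric.

\begin{lemma}\label{lem:end}
Let $E$ be the left end cluster, of mass $h$. Let $p$ be its coupler and $A$ the next anchor. Let $\xi(t)\in\mathbb R^d$ have increments $O(m^{-2})$. Suppose that initially $x_p=\xi+O(1/m)$ and $x_E=\xi-(F/h)\mbf e+o(1/m)$. An external agent acting at every third step, and seen only by $E$ and $p$, can ensure that
\[
x_p=\xi+o(1/m),\qquad x_E=\xi-(F/h)\mbf e+o(1/m)
\]
after each step, as long as the following hold before each step:
\begin{enumerate}
\item[(i)] $x_A=\xi+(F/a)\mbf e+O(\sqrt r/m)$, and all other ordinary agents have first coordinate at least that of $A$;
\item[(ii)] apart from $E,p,A$ and this external agent, $E$ sees nobody and $p$ sees $O(1)$ agents.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\zeta=\xi-(F/h)\mbf e$. After translating $\xi$ by $o(1/m)$, we may assume that $x_E=\zeta$ initially. Note that $F/h$ has order $1/r$, while $1-F/a$ has order $r/m=r^{-2}$. So, as long as the stated estimates hold, $p$ sees both $E$ and $A$, and these two do not see each other.

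At each of its turns the external agent chooses $u$ so that $x_E(t+1)=\zeta(t+1)$. In any other step, $E$ moves by $(F/h^2)\mbf e+o(r^{-5})$. The increments of $\zeta$ are $O(r^{-6})$. So, after $l\le2$ unattended steps, the required position is given by
\[
u-x_E=(h+2)\big(\zeta(t+1)-x_E\big)-(x_p-x_E)=-(l+1)\frac Fh\mbf e+o(1/r).
\]
This point is seen by $E$ and $p$ and by no other ordinary agent. Hence $x_E-\zeta=O(r^{-5})$ at all times. Finally,
\[
|x_p(t+1)-\xi(t)|\le\frac{|h(x_E-\xi)+a(x_A-\xi)|+O(1)}h=\frac{O(\sqrt r)}h=o(1/m).
\]
This completes the induction.
\end{proof}

\begin{lemma}\label{lem:drive}
Let $n$ be large, and suppose that every cluster of the finite chain is within $o(1/m)$ of its place in $\mbf y(F_0)$. Then one external agent can achieve $T(\theta)\le C\sqrt n\,\theta+t_0$ for all $\theta\ge0$, with $C$ absolute and $t_0$ finite.
\end{lemma}

\begin{proof}
Take the wave with $\lambda=\lceil\sqrt n\,\rceil$, placed on the first axis. At time $0$ its cells $k\ge0$ are still at rest. The external agent copies the placements that the wave uses in the cells $0,\dots,N-1$. These occur at distinct times, because $24N\le\Pi$, and all these times are multiples of $3$.

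At the times congruent to $1$ and $2$ modulo $3$, the external agent applies Lemma~\ref{lem:end} to the left and right ends. For $\xi$ it takes the trajectory of the extreme coupler in the wave. This has increments $O(m^{-2})$. Indeed, it starts at rest, and each increment is an average of its previous increment and those of the two adjacent anchors, which are $O(m^{-2})$.

Define the error of a node as its true position minus its position in the wave. While all errors are $o(1/m)$, faithfulness shows that the nodes between the extreme couplers have their prescribed neighborhoods. Their new errors are then averages of old errors and of $0$, the error of the external agent. The errors of the extreme couplers are $o(1/m)$ by Lemma~\ref{lem:end}. By induction, no error ever exceeds the larger of the initial bound and the bound from that lemma. Proposition~\ref{prop:wave} completes the proof.
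\end{proof}

\subsection{Assembling the chain}

We build the chain at the higher tension $F_1=F+\sqrt r$. In $\mbf y(F_1)$ every distance differs from $1$ by at least $\sqrt r/m$. So errors of size $O(1/m)$ do not affect the neighborhoods.

\begin{lemma}\label{lem:settle}
Suppose that the end clusters are within $o(1/m)$, and all other nodes within $O(1/m)$, of their places in $\mbf y(F_1)$. Then one external agent can bring the chain within $o(1/m)$ of $\mbf y(F_0)$ in finite time.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:end} at both ends, with $\xi$ constant. The errors of the inner nodes relative to $\mbf y(F_1)$ evolve by averaging on a finite path, with boundary values $o(1/m)$ after the first step. The total weight of the initial errors tends to zero. So all errors become $o(1/m)$ in finite time.

Now move the right-hand $\xi$ inward by at most $m^{-2}$. This replaces the target by a profile $\mbf y(f)$ with smaller $f$, and changes each error by at most $m^{-2}$. All profiles $\mbf y(f)$ with $F_0\le f\le F_1$ are faithful, so the neighborhoods do not change. Wait until the errors return to their former bound, and repeat until $f=F_0$.
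\end{proof}

\begin{lemma}\label{lem:prepare}
From a dispersed profile, one external agent can produce in finite time any arrangement of clusters that has total mass $n$ and all distances between clusters greater than $1$.
\end{lemma}

\begin{proof}
Suppose that all clusters are more than $1$ apart. An external agent at a sufficiently small offset $z$ from a cluster of mass $\mu$ moves it by $z/(\mu+1)$, and moves nothing else. By compactness, finitely many such moves lead from one end to the other of any path in the open set of these arrangements. For $d\ge2$ this set is connected, since any path of distinct points can be dilated. For $d=1$ it is convex once the order is fixed.

To merge two clusters, consecutive ones if $d=1$, bring them to a distance slightly above $1$, far from the others. Place the external agent at their midpoint for one step. They then see each other, and they merge in the next step. We can thus create the required masses, and then move the clusters into position.
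\end{proof}

We can now prove Theorem~\ref{thm:upper}.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\emph{Case (a).} Take the open set of profiles in which every agent is less than $m^{-2}$ from its place in $\mbf y(F_0)$. The agents assigned to one cluster have the same neighbors, so they merge in the first step. All errors are then $o(1/m)$, and Lemma~\ref{lem:drive} applies.

In the other two cases it suffices, by Lemmas~\ref{lem:drive} and~\ref{lem:settle}, to reach the hypothesis of Lemma~\ref{lem:settle}. Errors are now measured relative to $\mbf y(F_1)$.

\smallskip
\emph{Case (b).} We work in the first two coordinates, and call the second one height. Use Lemma~\ref{lem:prepare} to put the anchors at their places in $\mbf y(F_1)$, with each coupler waiting above the midpoint of its two anchors. Its height is $\frac12$ if both anchors have mass $a$, and $\frac9{10}$ otherwise. Consecutive anchors are more than $1$ apart. Their distance is $2+o(1)$ if both have mass $a$, it is $\frac32+o(1)$ if one is a hub, and it is $1+o(1)$ at the ends. So no two of these clusters see each other, as Lemma~\ref{lem:prepare} requires.

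To insert a coupler, place the external agent at distance $1$ directly below it. The coupler descends to height $0$ or $\frac25$, respectively. If its two anchors have errors $O(1/m)$, it now sees both. One step later it is within $O(1/m)$ of their mass-weighted average. Its error is then an average of their errors, plus $O(1/m)$. The couplers still waiting are undisturbed: their horizontal distance from this placement, and from every inserted coupler, is at least $\frac54-o(1)$.

Insert the couplers from left to right, two in every three steps. Once the first is in place, use the remaining steps to apply Lemma~\ref{lem:end} at the left end, with $\xi$ constant. An end cluster is displaced by only $O(r^{-4})=o(1/m)$ while its coupler is inserted.

It remains to check that the errors do not accumulate. Assign error $0$ to couplers that are not yet in place. Ahead of the insertions all errors vanish. Behind them, errors evolve by averaging over adjacent nodes, with boundary value $o(1/m)$. The remaining updates lie in a strip where $i-\frac43t$ varies over an interval of bounded length. Each of them is an average over adjacent nodes plus $O(1/m)$; for anchors this holds because they move by $O(1/m)$ in any step. Now trace an error back in time. Each backward step changes $i$ by at most $1$, and so increases $i-\frac43t$ by at least $\frac13$. Thus every backward path meets the strip only $O(1)$ times. By induction on time, all errors are $O(1/m)$, uniformly in $n$.

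\smallskip
\emph{Case (c).} Use Lemma~\ref{lem:prepare} to put the left end cluster in place, with the other clusters waiting in order, far apart and far to the right. We extend the chain by one coupler $p$ and one anchor $B$ at a time. Let $A$ be the last anchor attached, which has error $0$. The helpers are two \emph{holders}, one \emph{keeper} and four \emph{pilots}.

The holders keep $A$ exactly at rest. They stand together at $x_A+s$, where $-2s$ is the sum of $x-x_A$ over the other opinions $x$ seen by $A$. Outside its own cluster, these will be the previous coupler, if there is one, and at most one agent to its right. Hence $|s|\le\frac12$. Moreover $s\ge-\frac14-o(1)$ if $A$ is a hub, and $s\ge-O(r^{-2})$ if $A$ has mass $a$. So the previous anchor never sees the holders. The extension has three stages.

First, the keeper stands at $x_p-\frac12$ until $p$ sees $A$. This happens in finite time, and $p$ stays to the right of $A$.

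Second, the keeper stands at $x_p+1$, where $A$ does not see it. The sum of $x-x_A$ over the opinions seen by $A$ is $0$. To obtain the opinions seen by $p$, we delete some to the left of $x_A$ and add at least one beyond $x_A+1$. So after each step of this stage,
\[
\omega:=\frac1{\mu_A+9}\le x_p-x_A=O(1/m).
\]
Meanwhile the pilots, standing together, move $B$ to the left by $r^{-10}$ per step. Apart from them, $B$ sees at most three outside agents, all on its left. So the required offset of the pilots from $B$ lies between $-O(r^{-6})$ and $\frac34+o(1)$. The stage ends when $B$ first sees $p$. Up to and including that time, $x_B-x_A>1+\omega/2$. Since $\omega\ge1/(3r^4)$, the anchor $A$ sees neither $B$ nor the pilots. At the end of the stage, $x_B-x_A\le1+O(1/m)$.

Third, the keeper withdraws, and the pilots move $B$ to the right, in steps of at most $r^{-10}$, until it has error $0$. The same bounds on their offset apply. After each step $p$ is within $O(1/m)$ of the mass-weighted average of $A$ and $B$. Its distances to them are thus at most their values in $\mbf y(F_1)$ plus $O(1/m)$, so it continues to see both. At the end its error is $O(1/m)$, and the holders pass to $B$.

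From the end of the first extension on, the main external agent applies Lemma~\ref{lem:end} at the left end, with $\xi$ constant. The other errors to the left of $A$ evolve by averaging, except at the coupler just before $A$, which may see $O(1)$ extra agents. If that is the extreme coupler, Lemma~\ref{lem:end} covers it. Otherwise $A$ carries at least a quarter of its weight, so its new error is at most $\frac34$ of the largest error, plus $O(1/m)$. Hence a bound $C_0/m$ on all these errors is preserved, for a large absolute constant $C_0$. When the right end cluster is in place, the hypothesis of Lemma~\ref{lem:settle} holds, and the helpers leave.
\end{proof}

\section{Discussion}

In this paper we determined the order of the largest sustained speed at which one external agent can move an HK society in fixed dimension: it is $n^{-1/2}$. The greedy scheme of~\cite{CSV} remains order-optimal in the worst case, which is unanimity. In two or more dimensions, a dispersed society can be moved over long distances faster than a unanimous one by a factor of order $\sqrt n$. Almost all of this motion is produced by the interactions among the ordinary agents.

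The result is asymptotic. The constant in Theorem~\ref{thm:upper} is very large, and we have not bounded the set-up time, so we claim no gain for small societies or nearby targets. We also have not shown that a single agent can assemble the chain on the line. The difficulty is that our procedure holds the last anchor in place and keeps a new coupler apart from it at the same time.

Two further questions remain. One is whether the exponent $2/3$ in Proposition~\ref{prop:fixed} is attained. The other concerns the quantity $(\sum_jn_j^2)^{1/2}$ in Theorem~\ref{thm:lower}. For $d\ge2$ it gives the right order for both unanimous and dispersed societies, and it would be interesting to know for which intermediate cluster sizes it does so.

\end{document}
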